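# On the Convergence of Stochastic Natural Gradient Descent: The Critical Learning Rate of a Finite Exponential Family

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stochastic natural gradient descent with learning rate $1/t$ is Fisher efficient provided that it converges. We decide when the unmodified algorithm converges, for every exponential family on a finite set. The algorithm runs in natural parameters on i.i.d. data of full support, with learning rate $ct^{-\alpha}$, $1/2<\alpha\le 1$, from any fixed initial point and a sufficiently late starting time $n$. The answer depends on one number $\kappa\in(0,1]$, read from the geometry of the sufficient statistics. The algorithm converges almost surely if, and only if, $\alpha=1$ and $c\le\kappa$. Otherwise it escapes to infinity with probability $\exp(-n^{\chi+o(1)})$, for an explicit $\chi$. A hierarchical log-linear model has $\kappa=1$ if it is decomposable, and $\kappa\le 1/2$ if it is not. In this setting, therefore, the rate $1/t$ converges almost surely on a discrete Markov random field exactly when its graph is chordal, and on a fully visible Boltzmann machine exactly when its graph is a forest.

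**Keywords:** stochastic process; natural gradient; convergence; exponential family; Fisher efficiency; decomposable model

## 1. Introduction

Fitting a statistical model to a stream of observations is a stochastic optimization problem, and the Fisher information is its natural preconditioner. This choice gives the stochastic natural gradient descent (SNGD) of Amari [1]. With learning rate $1/t$, it attains the Cramér–Rao bound asymptotically. However, that theorem assumes that the iterates converge to the optimum [1,2].

General convergence theorems do not supply this assumption. Sánchez-López and Cerquides [3], motivated by the instability of SNGD, unified the theorems of Bottou [4] and Sunehag et al. [5]. They ask a process to *resemble* the gradient of a convex function with bounded Hessian, and to be *locally bounded* by that function. For the expected log-loss, SNGD has the first property and lacks the second, because the inverse Fisher matrix grows too fast.

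Earlier work goes around this difficulty. One can assume bounded trajectories or rescale the steps [6], or evaluate the Fisher matrix along an auxiliary convergent sequence [7,8]. One can also move to mean parameters, where the method becomes mirror descent [9]. Recent analyses treat deterministic dynamics [10] or variational objectives [11,12]. On the negative side, Thomas [13] showed that natural gradient methods can diverge. To our knowledge, no previous result determines the models and learning rates for which the original algorithm converges.

This work gives that classification for finite exponential families in natural parameters, with power-law learning rates started sufficiently late. It is known that the Fisher matrix degenerates as the mean approaches the boundary of the marginal polytope [14]. What matters here is that it can degenerate much faster than the distance to the boundary. We compute the exact exponent $1/\kappa$ relating the two, and prove that $\kappa/t$ is the critical learning rate. The critical case itself is convergent, which settles Amari's rate when $\kappa=1$. Among hierarchical models, $\kappa=1$ singles out the decomposable ones. Their classical characterizations are combinatorial or algebraic [15,16], while this one is dynamical.

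Section 2 defines $\kappa$ and states the results. Section 3 studies a single step of the algorithm. Section 4 proves the main theorem, with two constructions deferred to the appendices. Section 5 treats efficiency and hierarchical models.

## 2. Main Result. Finite Exponential Families and the Critical Constant

### *2.1. The Process and Objective of the Work*

Let $Y\subset\mathbb R^k$ be a finite set contained in no affine hyperplane, and let $\nu:Y\to(0,\infty)$. Consider the family

$$p_\eta(y)=\nu(y)\exp\big(\eta\cdot y-F(\eta)\big),\qquad \eta\in\mathbb R^k, \tag{1}$$

where $F$ normalizes $p_\eta$. Every minimal exponential family on a finite set takes this form after passing to its sufficient statistic. The mean is $\mu(\eta)=\nabla F(\eta)$, and the Fisher matrix $G_\eta=\nabla^2F(\eta)$ is the covariance. The map $\mu$ is a diffeomorphism from $\mathbb R^k$ onto the interior of the marginal polytope $P=\operatorname{conv}Y$ [17].

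The observations $y_t$ are i.i.d. with a law $q$ such that $q_{\min}=\min_{y\in Y}q(y)>0$. Write $\bar\mu$ for their mean and $\bar\eta=\mu^{-1}(\bar\mu)$. This is the unique minimum of $L(\eta)=-\mathbb E\log p_\eta(y_t)$.

**Definition 1.** *SNGD with initial point $\eta_0$ and starting time $n$ is the process*

$$Z_n=\eta_0,\qquad Z_{t+1}=Z_t+\gamma_t\,G_{Z_t}^{-1}\big(y_t-\mu(Z_t)\big),\quad t\ge n. \tag{2}$$

We consider all power laws with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$, that is,

$$\gamma_t=c\,t^{-\alpha},\qquad c>0,\quad 1/2<\alpha\le1. \tag{3}$$

The starting time is the usual offset of the schedule. Taking $n$ large makes all the learning rates small.

The expected direction of (2), in the sense of [3], is $G_\eta^{-1}\nabla L(\eta)$. Since $G_\eta$ is bounded above, its inner product with $\nabla L(\eta)$ is bounded away from zero outside every neighborhood of $\bar\eta$. Hence $Z$ always resembles $\nabla L$. Our objective is to find what else decides its convergence.

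### *2.2. Caps and the Critical Constant*

The *height* of $y$ at $\eta$ is $h_\eta(y)=\max_{y'\in Y}\eta\cdot y'-\eta\cdot y$. It is an affine function of $y$, non-negative on $P$. For $H\ge0$, the *cap* of height $H$ is $Y_\eta(H)=\{y\in Y: h_\eta(y)\le H\}$.

**Definition 2.** *Let $a(\eta)$ be the least $H$ such that $Y_\eta(H)$ lies in no hyperplane. Let $b(\eta)$ be the least $H$ such that $Y_\eta(H)$ lies in no facet of $P$. The critical constant of the family is*

$$\kappa=\min_{\|u\|=1}\frac{b(u)}{a(u)}. \tag{4}$$

Equivalently,

$$a(\eta)=\max_{\mathcal H}\ \min_{y\in Y\setminus\mathcal H}h_\eta(y), \tag{5}$$

where $\mathcal H$ runs over the hyperplanes spanned by points of $Y$. The same formula over the facet hyperplanes gives $b(\eta)$. Both functions are continuous, piecewise linear and positively homogeneous, and $0<b(\eta)\le a(\eta)$ for $\eta\neq0$. Thus $0<\kappa\le1$, and $\kappa$ depends only on $Y$.

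**Example 1.** *For the categorical family, $Y$ is the vertex set of a simplex. Every proper subset lies in a facet, so $a=b$ and $\kappa=1$.*

**Example 2.** *Let $Y=\{(0,0),(1,1),(m,0),(0,m)\}$ with $m\ge3$, and let $\eta=(-1,-1)$. The heights are $0,2,m,m$. The first two points lie on a line but in no facet. Hence $b(\eta)=2$, $a(\eta)=m$ and $\kappa\le2/m$.*

### *2.3. Main Result*

Throughout, "$n$ large" means $n\ge n_0$, where $n_0$ may depend on the family, $q$, $\eta_0$, $c$ and $\alpha$.

**Theorem 1.** *Fix a family (1), a law $q$ of full support, an initial point $\eta_0$ and a learning rate (3).*

*(a) If $\alpha=1$ and $c\le\kappa$, then $Z_t\to\bar\eta$ almost surely for every large $n$.*

*(b) Otherwise, $\|Z_t\|\to\infty$ with positive probability for every large $n$. More precisely, both $\mathbb P(\|Z_t\|\to\infty)$ and $\mathbb P(Z_t\not\to\bar\eta)$ are of the form $\exp(-n^{\chi+o(1)})$ as $n\to\infty$, where*

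$$\chi=\alpha\ \text{ if }\alpha<1,\qquad \chi=\frac{c}{c-\kappa}\ \text{ if }\alpha=1. \tag{6}$$

The next result determines when Amari's efficiency statement holds in mean square, without assuming convergence.

**Theorem 2.** *In the setting of Theorem 1, let $q=p_{\bar\eta}$ and let $n$ be large.*

*(a) If $\kappa=1$ and $\gamma_t=1/t$, then $t\,\mathbb E[(Z_t-\bar\eta)(Z_t-\bar\eta)^\intercal]\to G_{\bar\eta}^{-1}$.*

*(b) If $\kappa<1$ and $\gamma_t=1/t$, then $\mathbb E\|Z_t-\bar\eta\|^2\to\infty$.*

*(c) If $\kappa\le1/2$, then $t\,\mathbb E\|Z_t-\bar\eta\|^2\to\infty$ for each learning rate (3).*

The last result places every hierarchical model in case (a) or case (c). The definitions are recalled in Section 5.2.

**Theorem 3.** *A hierarchical log-linear model has $\kappa=1$ if it is decomposable, and $\kappa\le1/2$ otherwise.*

## 3. The Fisher Matrix near the Boundary. One-Step Estimates

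The letter $C$ denotes positive constants that may change from line to line. They may depend on quantities already fixed, but not on $\eta$, $n$, $t$ or the observations. We write $A\asymp B$ for $B/C\le A\le CB$. We always take $n$ so large that $\gamma_t\le1/2$.

For each facet of $P$, let $\ell$ be the affine function with unit gradient that vanishes on the facet and is non-negative on $P$. Then $D(\eta)=\min_\ell\ell(\mu(\eta))$ is the distance from $\mu(\eta)$ to the boundary of $P$.

### *3.1. The Size of the Inverse Fisher Matrix*

We use the following expression of the covariance as a sum over unordered pairs:

$$G_\eta=\sum_{\{y,y'\}}p_\eta(y)p_\eta(y')\,(y-y')(y-y')^\intercal. \tag{7}$$

**Lemma 1.** *Uniformly in $\eta$,*

$$p_\eta(y)\asymp e^{-h_\eta(y)},\qquad \|G_\eta^{-1}\|\asymp e^{a(\eta)},\qquad D(\eta)\asymp e^{-b(\eta)}. \tag{8}$$

*Consequently, $\|G_\eta^{-1}\|\le CD(\eta)^{-1/\kappa}$, and no exponent smaller than $1/\kappa$ is valid. Moreover, $p_{\eta+v}\le e^{C\|v\|}p_\eta$ and $G_{\eta+v}\preceq e^{C\|v\|}G_\eta$ for all $v$.*

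**Proof.** The claims on $p$ follow from (1), and the comparison of Fisher matrices then follows from (7). The estimate for $D$ follows from $\ell(\mu(\eta))=\sum_yp_\eta(y)\ell(y)$.

Let $y_0$ have height zero. Keeping in (7) only the pairs $\{y_0,y\}$ with $y\in Y_\eta(a(\eta))$ gives $G_\eta\succeq e^{-a(\eta)}I/C$. Conversely, let $f$ be an affine function with unit gradient that vanishes on a maximizing hyperplane in (5). Its variance is at most $\sum_y p_\eta(y)f(y)^2\le Ce^{-a(\eta)}$. This proves (8). The claim on the exponent follows from (4) and homogeneity. □

The next estimate is of a type well known in weighted least squares [18,19], and we use the determinantal argument of that literature.

**Lemma 2.** *For all $y,y'\in Y$, with $d=y-y'$,*

$$\|G_\eta^{-1}d\|\le C\,d\cdot G_\eta^{-1}d,\qquad \|G_\eta^{-1}(y-\mu(\eta))\|\le C/p_\eta(y).$$

**Proof.** Apply the Cauchy–Binet formula to the adjugate of (7). It gives $G_\eta^{-1}=\sum_j w_j(\eta)\,g_jg_j^\intercal$ with $w_j(\eta)\ge0$, where the $g_j$ are the cross products of $k-1$ differences of points of $Y$. The numbers $g_j\cdot d$ belong to a fixed finite set, so $\|g_j\|\,|g_j\cdot d|\le C(g_j\cdot d)^2$. The first inequality follows.

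By (7), $d\cdot G_\eta^{-1}d\le1/(p_\eta(y)p_\eta(y'))$. For the second inequality, write $y-\mu(\eta)=\sum_{y'}p_\eta(y')(y-y')$. □

An improbable point must be far from some facet to which the mean is close. To quantify this, put

$$\Lambda(\eta,y)=1+\sum_\ell\frac{\ell(y)}{\ell(\mu(\eta))}.$$

**Lemma 3.** *There is $J\ge1$ such that $1/p_\eta(y)\le C\Lambda(\eta,y)^J$ for all $\eta$ and $y$.*

**Proof.** Let $H=C_1+\log\Lambda(\eta,y)$ and $S=Y_\eta(H)$. If $\ell$ vanishes on $S$, then $\ell(\mu(\eta))\le Ce^{-H}$, and so $\ell(y)\le Ce^{-C_1}$. For a large constant $C_1$, this forces $\ell(y)=0$.

Hence $y$ lies in the smallest face of $P$ containing $S$. The barycenter of $S$ is in the relative interior of that face, so it equals $\epsilon y+(1-\epsilon)z$ with $z\in P$ and $0<\epsilon\le1$. There are finitely many pairs $(S,y)$, so we may take $\epsilon\ge1/J$ for a fixed $J$. Evaluating $h_\eta$ at the barycenter gives $h_\eta(y)\le JH$, and (8) concludes. □

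### *3.2. Comparison with a Running Average*

**Lemma 4.** *Let $\mu=\mu(\eta)$, $\Delta=\gamma G_\eta^{-1}(y-\mu)$ and $K=F(\eta+\Delta)-F(\eta)-\Delta\cdot\mu\ge0$. There is $z\in P$ such that*

$$\mu(\eta+\Delta)=e^{-K}\big((1-\gamma)\mu+\gamma y\big)+(1-e^{-K})z. \tag{9}$$

*If $\|\Delta\|\le1$, then $K\le C\Delta\cdot G_\eta\Delta\le C\gamma\|\Delta\|$.*

**Proof.** With $s(y')=\Delta\cdot(y'-\mu)$ we have

$$p_{\eta+\Delta}=e^{-K}p_\eta\,(1+s)+e^{-K}p_\eta\,(e^s-1-s).$$

The first term has mass $e^{-K}$ and first moment $e^{-K}(\mu+G_\eta\Delta)$. The second is non-negative and has the remaining mass. This gives (9). If $\|\Delta\|\le1$, then $K\le e^K-1=\sum p_\eta(e^s-1-s)\le C\sum p_\eta s^2$. □

Write $\mu_t=\mu(Z_t)$, and let $\Delta_t$ and $K_t$ be the quantities of Lemma 4 at time $t$. Define

$$m_n=\mu_n,\qquad m_{t+1}=(1-\gamma_t)m_t+\gamma_ty_t,\qquad \pi_t=\prod_{s=n}^{t-1}(1-\gamma_s).$$

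When $\alpha=1$, we have $\pi_t\asymp(n/t)^c$. Equation (9) yields

$$\ell(\mu_{t+1})\ge e^{-K_t}\big((1-\gamma_t)\ell(\mu_t)+\gamma_t\ell(y_t)\big), \tag{10}$$

$$\|\mu_t-m_t\|\le C\sum_{s=n}^{t-1}\frac{\pi_t}{\pi_{s+1}}K_s. \tag{11}$$

By (10) and Lemma 1,

$$\sum_{s=n}^{t-1}K_s\le1\quad\Longrightarrow\quad D(Z_t)\ge\pi_t/C\ \text{ and }\ \|\Delta_t\|\le C\gamma_t\pi_t^{-1/\kappa}. \tag{12}$$

**Lemma 5.** *Fix $0<\epsilon<\operatorname{diam}P$. If $\pi_t\operatorname{diam}P\le\epsilon$, then $\mathbb P(\|m_t-\bar\mu\|>2\epsilon)\le C\exp(-t^\alpha/C)$. Moreover, $Z_t\to\bar\eta$ almost surely on the event $\sum_tK_t<\infty$.*

**Proof.** Let $t'\in[n,t)$ be the last time with $(\pi_t/\pi_{t'})\operatorname{diam}P\le\epsilon$. Then $\sum_{t'<s<t}\gamma_s\le C$, so $t\le Ct'$. Up to an error of norm at most $\epsilon$, the vector $m_t-\bar\mu$ equals $\sum_{s=t'}^{t-1}w_s(y_s-\bar\mu)$. The weights are deterministic, with $0\le w_s\le C\gamma_t$ and $\sum w_s\le1$. Hoeffding's inequality gives the bound.

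By the Borel–Cantelli lemma, $m_t\to\bar\mu$ almost surely. If $\sum K_t<\infty$, the right side of (11) tends to zero by dominated convergence. □

## 4. Proof of Main Result. Convergence and Escape to Infinity

### *4.1. Convergence up to the Critical Rate*

We prove a statement about every data sequence. At $c=\kappa$, estimate (12) has no slack, so the errors $K_t$ must be summed with care. The idea is that a large step moves the mean away from some nearby facet, and this cannot happen often.

**Proposition 1.** *Let $\alpha=1$, $c\le\kappa$ and $n$ be large. For every sequence of observations and every $T\ge n$,*

$$\|\Delta_T\|\le1,\qquad \sum_{s\ge T}K_s\le CT^{-1/(2J)}.$$

**Proof.** Assume inductively that $\sum_{s=n}^{t-1}K_s\le1$, and put $\Lambda_s=\Lambda(Z_s,y_s)$. Since $c\le\kappa\le1$,

$$\gamma_s\pi_s^{-1}\le\gamma_s\pi_s^{-1/\kappa}\le Cs^{-1}(s/n)^{c/\kappa}\le C/n.$$

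Thus (12) gives $\|\Delta_s\|\le1$ and $\gamma_s\Lambda_s\le1$ for $n\le s\le t$. Lemmas 2–4 then give

$$K_s\le C\gamma_s\|\Delta_s\|^{1/J}\le C\gamma_s^{1/J}\,\gamma_s\Lambda_s. \tag{13}$$

For $0\le x\le1$ and $0\le\gamma\le1/2$, we have $\log(1-\gamma+x)\ge x/2-2\gamma$. Therefore (10) implies

$$\frac{\gamma_s\ell(y_s)}{2\ell(\mu_s)}\le\log\ell(\mu_{s+1})-\log\ell(\mu_s)+2\gamma_s+K_s.$$

Sum over the facets and over $n\le s<T$, where $T\le t$. Each $\ell$ is bounded above on $P$, and $\gamma_T\Lambda_T\le1$. We obtain $\sum_{s=n}^{T}\gamma_s\Lambda_s\le C\log T$. Summing (13) over dyadic blocks now gives, for $n\le T\le t$,

$$\sum_{s=T}^{t}K_s\le C\sum_{j\ge0}(2^jT)^{-1/J}\log(2^{j+1}T)\le CT^{-1/(2J)}.$$

For $T=n$ large, the right side is at most $1$. This closes the induction and proves both claims. □

**Proof of Theorem 1(a).** Combine Proposition 1 and Lemma 5. □

### *4.2. A Criterion for Escape*

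**Lemma 6.** *There are $\delta>0$, $\Theta\ge2$ and $R_0$ with the following property. Let $R=\|\eta\|\ge R_0$, let $e^{-\delta R}\le\gamma\le1$, and put $\eta^+=\eta+\gamma G_\eta^{-1}(y-\mu(\eta))$. Then $\|\eta^+\|\ge R/\Theta$ for every $y\in Y$, and $\|\eta^+\|\ge e^{\delta R}$ for some $y\in Y$.*

**Proof.** By compactness, it suffices to treat $\eta/R$ in a small neighborhood of a fixed unit vector $u$. Write $\mu=\mu(\eta)$ and $\Delta=\eta^+-\eta$. Let $\rho$ be the least positive value of $h_u$ on $Y$. If the neighborhood is small, then $h_\eta\ge\rho R/2$ outside $Y_u(0)$. Hence $h_u(\mu)\le Ce^{-\rho R/2}$. Since $u\cdot(y-\mu)=h_u(\mu)-h_u(y)$, we also have $\|G_\eta u\|\le Ce^{-\rho R/2}$.

Suppose $y\notin Y_u(0)$. Such a point exists. For large $R$,

$$\gamma\rho/2\le\gamma|u\cdot(y-\mu)|=|G_\eta u\cdot\Delta|\le Ce^{-\rho R/2}\|\Delta\|.$$

With $\delta=\rho/5$ and $R$ large, this gives $\|\eta^+\|\ge e^{\delta R}\ge R$.

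Suppose instead $y\in Y_u(0)$. Take $y_0$ with $h_\eta(y_0)=0$. Then $y_0\in Y_u(0)$, so $d=y-y_0$ is orthogonal to $u$. Put $v=\gamma G_\eta^{-1}d$. Lemma 2 gives $\|\Delta-v\|\le C$ and

$$\|v\|\le C\,d\cdot v=C\,d\cdot(v+Ru)\le C\|v+Ru\|.$$

Consequently, $R\le C_1\|v+Ru\|\le C_1(\|\eta^+\|+\|\eta-Ru\|+C)$. If the neighborhood has radius at most $1/(2C_1)$ and $R$ is large, then $\|\eta^+\|\ge R/(4C_1)$. □

**Proposition 2.** *There are $M$ and $p_*>0$ such that, for all large $t$, the inequality*

$$\gamma_t\|G_{Z_t}^{-1}\|\ge M\log t \tag{14}$$

*implies that $\|Z_s\|\to\infty$ with conditional probability at least $p_*$.*

**Proof.** The differences of points of $Y$ span $\mathbb R^k$, so $\|G_\eta^{-1}\|\le C\max_y\|G_\eta^{-1}(y-\mu(\eta))\|$. Under (14), some observation therefore produces a step of length at least $(M/C)\log t$. For $M$ large, it follows that with probability at least $q_{\min}$, one of the times $T\in\{t,t+1\}$ satisfies $\|Z_T\|\ge\Theta^2R$, where $R=(2/\delta)\log T$.

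Divide the times from $T$ on into consecutive blocks of lengths $1,2,3,\dots$. A time $s$ in block $j$ satisfies

$$\log(1/\gamma_s)\le2\log(T+j^2)\le\delta R\Theta^j.$$

Suppose that $\|Z\|\ge R\Theta^{2j}$ at the start of block $j$. By Lemma 6, applied step by step, $\|Z\|\ge R\Theta^j$ throughout the block. With conditional probability at least $1-(1-q_{\min})^j$, some step of the block realizes the second conclusion of that lemma. The norm at the end of the block is then at least

$$\Theta^{-j}\exp(\delta R\Theta^j)\ge R\Theta^{2j+2}.$$

The last inequality holds for all $j$ once $R$ is large. Hence we may take $p_*=q_{\min}\prod_{j\ge1}\big(1-(1-q_{\min})^j\big)>0$. □

### *4.3. Data Sequences That Meet the Criterion*

There are two ways of reaching (14). The first drives the mean toward a facet.

**Proposition 3.** *Let $n$ be large. If all observations equal the same vertex $y$ of $P$, then $\|G_{Z_t}^{-1}\|\ge1/(C\pi_t)$ for all $t\ge n$.*

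**Proof.** While $p_{Z_t}(y)\ge p_{\eta_0}(y)$, Lemma 2 gives $\|\Delta_t\|\le C\gamma_t$. The increment of $\log p_{Z_t}(y)$ is then $\gamma_t^{-1}\Delta_t\cdot G_{Z_t}\Delta_t-K_t$, which is non-negative by Lemma 4. So the bound on $\Delta_t$ holds at all times, and

$$p_{Z_{t+1}}(y')\le p_{Z_t}(y')\big(1+\Delta_t\cdot(y'-\mu_t)+C\gamma_t^2\big).$$

Choose $\ell$ with $\ell(y)=0$, multiply by $\ell(y')$ and sum over $y'$. This gives $\ell(\mu_{t+1})\le(1-\gamma_t+C\gamma_t^2)\ell(\mu_t)$. Thus $D(Z_t)\le C\pi_t$, and we conclude by (8) and $a\ge b$. □

The second way drives the mean toward a hyperplane that crosses the interior of $P$, as in Example 2. It has two stages, proved in Appendices A and B.

**Proposition 4.** *Let $\alpha=1$, $\|u\|=1$ and $0<\lambda<1/b(u)$. Assume that $\omega=c\lambda a(u)>1$. There is $\zeta_*>0$ such that, for large $n$, some sequence of observations leads at a time $T\asymp n^{\omega/(\omega-1)}$ to a state satisfying*

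$$\|Z_T-Ru\|\le1,\qquad \zeta_*\le\gamma_Te^{a(u)R}\le2\zeta_* \tag{15}$$

*for some $R$.*

**Proposition 5.** *Let $\alpha=1$ and fix $\zeta_*,M>0$. Let $u$ be a unit vector such that $h_u$ is injective on $Y$ and $b(u)<a(u)$. If $T$ is large and (15) holds, then some sequence of at most $T$ further observations leads to (14).*

### *4.4. The Probability of Failure*

**Proof of Theorem 1(b).** It is enough to bound $\mathbb P(\|Z_t\|\to\infty)$ from below and $\mathbb P(Z_t\not\to\bar\eta)$ from above.

*Lower bound.* If a sequence of $j$ observations leads to (14), Proposition 2 gives $\mathbb P(\|Z_t\|\to\infty)\ge p_*q_{\min}^{\,j}$. So we must find such a sequence with $j\le n^{\chi+\epsilon}$, for each small $\epsilon>0$ and all large $n$.

- If $\alpha<1$, use Proposition 3 up to $t=n+\lfloor n^{\alpha+\epsilon}\rfloor$. Then $\pi_t\le\exp(-n^\epsilon/C)$, so (14) holds.
- If $\alpha=\kappa=1<c$, use Proposition 3 up to $t=\lfloor n^{\chi+\epsilon}\rfloor$. Then $\gamma_t/\pi_t\asymp n^{\epsilon(c-1)}$, so (14) holds.
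- If $\alpha=1$ and $\kappa<\min(c,1)$, note that the unit vectors with injective heights are dense. Choose one with $b(u)/a(u)$ close to $\kappa$, and choose $\lambda$ just below $1/b(u)$. Then $b(u)<a(u)$ and $\omega$ is close to $c/\kappa>1$, so $\omega/(\omega-1)<\chi+\epsilon$. Apply Propositions 4 and 5.

*Upper bound.* Fix $\epsilon$ such that the closed ball $B$ of center $\bar\mu$ and radius $3\epsilon$ lies in the interior of $P$. If $\alpha<1$, let $N$ be the first time with $\pi_N\operatorname{diam}P\le\epsilon$. If $\alpha=1$, let $N=\lfloor n^{\chi'}\rfloor$ for a fixed $\chi'\in(1,\chi)$.

For $n\le t<N$, the bound on $\|\Delta_t\|$ in (12) is at most $C\gamma_t$ in the first case. In the second, it is at most $Ct^{c/\kappa-1}n^{-c/\kappa}\le Cn^{-\delta'}$ for some $\delta'>0$. By induction and Lemma 4, $\sum_{t<N}K_t=o(1)$ as $n\to\infty$, uniformly in the observations.

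By Lemma 5, the event that $\|m_t-\bar\mu\|\le2\epsilon$ for all $t\ge N$ fails with probability at most $C\exp(-N^\alpha/C)$. On this event the induction continues past $N$. Indeed, while $\sum_{s<t}K_s$ is below a small constant, (11) puts $\mu_t$ in $B$, so $K_t\le C\gamma_t^2$; and $\sum_{t\ge n}\gamma_t^2=o(1)$. Hence $\sum K_t<\infty$, and $Z_t\to\bar\eta$ almost surely on the event. This gives the upper bound, since $N\ge n$ when $\alpha<1$, and $\chi'<\chi$ is arbitrary when $\alpha=1$. □

## 5. Reinterpretation of Amari's Theorem. Decomposable Models

### *5.1. Fisher Efficiency*

Here $n$ is fixed, and constants may depend on it. The role of the gain $1/2$ in part (c) is classical in stochastic approximation, going back to Chung [20].

**Proof of Theorem 2.** Whenever Theorem 1(b) applies, Fatou's lemma gives $\mathbb E\|Z_t-\bar\eta\|^2\to\infty$. This proves (b), and reduces (c) to the case $\alpha=1$, $c\le\kappa\le1/2$.

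(a) Now $m_t=\big((n-1)\mu_n+\sum_{s=n}^{t-1}y_s\big)/(t-1)$. Therefore

$$t\,\mathbb E[(m_t-\bar\mu)(m_t-\bar\mu)^\intercal]\to G_{\bar\eta},\qquad \mathbb E\|m_t-\bar\mu\|^4=O(t^{-2}).$$

By (11), $\|\mu_t-m_t\|\le(C/t)\sum_{s<t}sK_s$. By Proposition 1, this tends to zero uniformly in the observations.

Take $\epsilon$ and $B$ as in Section 4.4. Let $\mathcal E_t$ be the event that $\|m_s-\bar\mu\|\le2\epsilon$ for all $s\ge t^{1/4}$. On $\mathcal E_t$, for large $t$, these times $s$ satisfy $\mu_s\in B$ and $K_s\le Cs^{-2}$. Thus $\|\mu_t-m_t\|\le Ct^{-3/4}$, and Taylor's formula gives

$$Z_t-\bar\eta=G_{\bar\eta}^{-1}(m_t-\bar\mu)+O\big(t^{-3/4}+\|m_t-\bar\mu\|^2\big).$$

The complement of $\mathcal E_t$ has probability at most $C\exp(-t^{1/4}/C)$, and $\|Z_t\|\le Ct$ always, by Proposition 1. Hence $\sqrt t\,\big(Z_t-\bar\eta-G_{\bar\eta}^{-1}(m_t-\bar\mu)\big)\to0$ in $L^2$, which proves (a).

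(c) Let $\alpha=1$ and $c\le\kappa\le1/2$. The process converges, so $K_s=O(s^{-2})$ almost surely. With $T=\lceil\sqrt t\,\rceil$, equation (9) gives, almost surely,

$$\mu_t-\bar\mu=\frac{\pi_t}{\pi_T}(\mu_T-\bar\mu)+\sum_{s=T}^{t-1}\frac{\pi_t\gamma_s}{\pi_{s+1}}(y_s-\bar\mu)+O(t^{-c}T^{c-1}).$$

The first coordinate of the sum has variance $\sigma_t^2\asymp t^{-2c}\sum_{s=T}^{t-1}s^{2c-2}$, and $t\sigma_t^2\to\infty$. Each summand is $o(\sigma_t)$ uniformly, and so is the remainder almost surely. By Lindeberg's theorem, that coordinate divided by $\sigma_t$ is asymptotically standard normal. It is also independent of $\mu_T$. Therefore $\sqrt t\,\|\mu_t-\bar\mu\|\to\infty$ in probability. Since $\mu$ is Lipschitz, (c) follows. □

### *5.2. The Critical Constant of a Hierarchical Model*

Consider finitely many variables $x_i$, each with a finite number (at least two) of levels. Let $\mathcal A$ be a family of sets of variables that contains the singletons and is closed under taking subsets. A *model function* is a sum of functions of $x_A$ with $A\in\mathcal A$. The *hierarchical log-linear model* consists of the positive distributions whose logarithm is a model function.

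A basis of the model functions modulo constants puts the model in the form (1), with $\nu=1$. The affine functions on $Y$ are then the model functions, and the heights are the model functions with minimum zero.

The graph of $\mathcal A$ has the two-element members of $\mathcal A$ as edges. The model is *decomposable* if this graph is chordal and all its cliques belong to $\mathcal A$. In that case every distribution of the model is the product of its marginals on the maximal cliques, divided by the product of its marginals on the separators of a junction tree [15].

**Proof of Theorem 3.** Suppose the model is decomposable. The parameter $\eta$ is a linear function of $\log p_\eta$. By the product formula, it is a fixed linear combination of the logarithms of marginal probabilities $p_\eta(x_A)$ with $A\in\mathcal A$. Each such probability is an affine function of $\mu$ that is non-negative on $P$. Its logarithm therefore has gradient of norm at most $1/D(\eta)$. Hence $\|G_\eta^{-1}\|=\|\partial\eta/\partial\mu\|\le C/D(\eta)$, and Lemma 1 gives $\kappa=1$.

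Suppose now that it is not decomposable. We use two facts about a height function $h$.

- If some distribution supported on $\{h\le H\}$ has the same $\mathcal A$-marginals as a positive distribution, then its mean is interior to $P$. So $b\le H$.
- If some non-zero model function vanishes on $\{h<H\}$, then $a\ge H$.

There is a set $W$ of $d$ variables that is either a minimal clique not in $\mathcal A$, with $d\ge3$, or a chordless cycle, with $d\ge4$. Split the levels of each variable of $W$ into two classes, called $0$ and $1$. Functions on $\{0,1\}^W$ extend in the obvious way. Distributions extend by drawing independently a uniform level within each class, and uniform values for the other variables. This preserves positivity and equality of $\mathcal A$-marginals. So it suffices to work on $\{0,1\}^W$.

*Minimal clique.* All proper subsets of $W$ belong to $\mathcal A$. Thus a function is a model function exactly when its sums over the even and the odd configurations agree. Choose two odd configurations $x'$ and $x''$. Let $h$ equal $1$ at these two, $0$ at the other odd configurations, and $2^{2-d}$ at the even ones. This is a height function.

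The uniform law on the even configurations has uniform proper marginals, so $b\le2^{2-d}$. The model function $\mathbf 1_{x'}-\mathbf 1_{x''}$ vanishes on $\{h<1\}$, so $a\ge1$. Hence $\kappa\le2^{2-d}\le1/2$.

*Chordless cycle.* Number its variables $1,\dots,d$ in cyclic order, and let

$$h(x)=x_1+\sum_{i=2}^{d-1}\mathbf 1[x_i\ne x_{i+1}].$$

The model function $x_1(x_2-x_d)$ vanishes on $\{h<2\}$, so $a\ge2$.

Consider the uniform law on $\{h\le1\}$. It is invariant under flipping $x_2,\dots,x_d$ together. So $x_1$ is independent of $x_2$, and also of $x_d$. The marginals of $x_1$ and of each $(x_i,x_{i+1})$, $2\le i<d$, are positive. Take the Markov chain $x_2,\dots,x_d$ with these edge marginals, and an independent $x_1$ with the same law as before. This distribution is positive and has the same marginals on all edges of the cycle. Thus $b\le1$ and $\kappa\le1/2$. □

A Markov random field on a graph is the model in which $\mathcal A$ consists of all cliques. A fully visible Boltzmann machine is the binary model in which $\mathcal A$ is generated by the vertices and edges. Theorems 1–3 give the following.

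**Corollary 1.** *Run SNGD in natural parameters with $\gamma_t=1/t$, on i.i.d. data from the model, with any fixed initial point and $n$ large. On a discrete Markov random field, it converges almost surely if, and only if, the graph is chordal. On a fully visible Boltzmann machine, it converges almost surely if, and only if, the graph is a forest. In the convergent cases it is Fisher efficient in mean square. In the other cases its mean squared error tends to infinity.*

## 6. Conclusions

For finite exponential families and power-law learning rates started sufficiently late, the convergence of SNGD is decided by the constant $\kappa$. Resemblance to a gradient holds for all these models and cannot distinguish them. What distinguishes them is whether a cap of $Y$ can lie in a hyperplane without lying in a facet.

The failures are rare when $n$ is large, as (6) shows. They nevertheless destroy both almost sure convergence and mean square efficiency. On non-decomposable hierarchical models, no learning rate (3) with a late start recovers a mean squared error of order $1/t$. This gives a reason for stabilized variants such as those of [7,8].

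Our results do not cover early starting times, hidden variables or infinite sample spaces. It would also be of interest to compute $\kappa$ exactly for the Boltzmann machine on a given graph.

## Appendix A. Proof of Proposition 4

We steer the process along the ray through $u$. At each step we average over an auxiliary law on $Y$, and select an observation that does at least as well as the average. Write $a=a(u)$ and $b=b(u)$. Let $p^r,\mu^r,G^r$ denote the values of $p,\mu,G$ at $ru$, and put

$$D_r=e^{-br},\qquad Q_r=G^r+D_rI.$$

**Step 1. Auxiliary laws.** *There are $r_0,\sigma>0$ such that, for $r\ge r_0$ and $\|w\|\le\sigma$, some probability vector $\beta$ on $Y$ satisfies*

$$\sum_y\beta(y)y=\mu^r+\lambda G^ru+Q_rw,\qquad \beta(y)\le C\big(p^r(y)+D_r\big). \tag{A1}$$

The cap $S=Y_u(b)$ lies in no facet. Its barycenter is therefore interior to $P$, and is the mean of a positive distribution. Subtract the uniform law on $S$ from this distribution. We obtain a signed measure $\vartheta$ with zero mass and zero first moment, positive outside $S$. Fix also a linear map $w\mapsto\vartheta_w$ to signed measures on $Y$ with zero mass and first moment $w$. Define

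$$\beta(y)=p^r(y)\big[1+(\lambda u+w)\cdot(y-\mu^r)\big]+D_r\big[\epsilon\vartheta(y)+\vartheta_w(y)\big].$$

This has mass one and satisfies (A1). It remains to check that it is non-negative.

On $S$ we have $u\cdot(y-\mu^r)\ge-b$ and $p^r(y)\ge D_r/C$. Since $\lambda b<1$, the first term dominates when $\epsilon$ and $\sigma$ are small. Outside $S$, the first term is $o(D_r)$ as $r\to\infty$. The second is at least $\epsilon\vartheta(y)D_r/2$ once $\sigma$ is small compared with $\epsilon$. So $\beta\ge0$ for $r_0$ large.

**Step 2. Reaching the ray.** *Some sequence of observations gives $\|Z_{n'}-r_0u\|\le C\gamma_{n'}$ at a time $n'\in[n,Cn]$.*

Let $v=Z_t-r_0u\neq0$, $\sigma'=1/\operatorname{diam}P$ and $w=-\sigma'v/\|v\|$. Under the probability vector $p_{Z_t}(y)[1+w\cdot(y-\mu_t)]$, the mean step is $\gamma_tw$. While $\|v\|\le\|\eta_0-r_0u\|$, all steps are $O(\gamma_t)$. Hence some observation gives

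$$\|v+\Delta_t\|^2\le\|v\|^2-2\sigma'\gamma_t\|v\|+C\gamma_t^2.$$

So $\|v\|$ decreases by at least $\sigma'\gamma_t/2$ per step until it is $O(\gamma_t)$. This uses a bounded sum of learning rates, whence $n'\le Cn$.

**Step 3. Following the ray.** For $t\ge n'$, define

$$r_t=r_0+\lambda\sum_{s=n'}^{t-1}\gamma_s,\qquad \zeta_t=\gamma_te^{ar_t}\asymp t^{-1}(t/n)^\omega,$$

$$d_t=\mu_t-\mu^{r_t},\qquad U_t=\frac{D_{r_t}}{\gamma_t^2}\;d_t\cdot Q_{r_t}^{-1}d_t.$$

Let $T$ be the first time with $\zeta_T\ge\zeta_*$. For large $n$, we have $T\asymp n^{\omega/(\omega-1)}$ and $\zeta_T\le2\zeta_*$. We choose the observations so that

$$\|Z_t-r_tu\|\le1,\qquad U_t\le A,\qquad n'\le t\le T. \tag{A2}$$

This proves the proposition with $R=r_T$. The constants below do not depend on $A$ or $\zeta_*$. We take first $A$ large, then $\zeta_*\le1/A$ small, and finally $n$ large. By Step 2, (A2) holds at time $n'$.

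Assume (A2) at a time $t<T$. Drop the indices $t$ and $r_t$, and mark values at time $t+1$ with a plus sign. Since $b\le a$, we have $\gamma\le\zeta D$. By Lemma 1, every observation gives $\|\Delta\|\le C\zeta\le1/2$.

Draw $y$ from the law (A1) with $w=-\sigma d/\|d\|$, or $w=0$ if $d=0$. Lemma 4 and Taylor's formula for $\mu^r$ give

$$d^+=(1-\gamma)d+\gamma Qw+\gamma\xi+\varrho,\qquad \xi=y-\mathbb E_\beta y,\qquad \|\varrho\|\le C(K+\gamma^2).$$

By (A1),

$$\mathbb E_\beta[\xi\cdot Q^{-1}\xi]\le\mathbb E_\beta[(y-\mu^r)\cdot Q^{-1}(y-\mu^r)]\le C\big(\operatorname{tr}(Q^{-1}G^r)+D\|Q^{-1}\|\big)\le C.$$

By (A1), (A2) and Lemma 1, we also have $\beta\le C(p_Z+D)$. Therefore

$$\mathbb E_\beta K\le C\gamma^2\,\mathbb E_\beta\big[(y-\mu(Z))\cdot G_Z^{-1}(y-\mu(Z))\big]\le C\gamma^2(k+De^{ar})\le C\gamma\zeta D.$$

Thus $\mathbb E_\beta\|\varrho\|\le C\gamma\zeta D$, while $\|\varrho\|\le C\gamma\zeta$ for every $y$. Since $\|Q^{-1}\|\le1/D$, it follows that

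$$\mathbb E_\beta[\varrho\cdot Q^{-1}\varrho]\le C\gamma^2,\qquad \mathbb E_\beta|d\cdot Q^{-1}\varrho|\le C\gamma\zeta\|d\|.$$

Expand the quadratic form and use $d\cdot w=-\sigma\|d\|$. For $\zeta_*$ small,

$$\mathbb E_\beta[d^+\cdot Q^{-1}d^+]\le d\cdot Q^{-1}d-\sigma\gamma\|d\|+C\gamma^2.$$

Select an observation for which $d^+\cdot Q^{-1}d^+$ is at most the right side. We have $\|d\|\ge\gamma\sqrt U$ and $(Q^+)^{-1}\preceq(1+C\gamma)Q^{-1}$. Also $D^+/(\gamma^+)^2\le(1+C\gamma)D/\gamma^2$, and $\gamma U\le\zeta_*AD\le D$. Hence

$$U^+\le(1+C\gamma)\big(U-\sigma D\sqrt U+CD\big)\le U+D\big(C_2-\sigma\sqrt U\big).$$

If $\sqrt U\ge C_2/\sigma$, then $U^+\le U$. Otherwise $U^+\le(C_2/\sigma)^2+C_2$. In both cases $U^+\le A$ for $A$ large.

Finally, $v=Z^+-r^+u$ has norm at most $2$. We have $d^+=\bar Gv$ with $\bar G=\int_0^1G_{r^+u+sv}\,ds$. By Lemma 1, $Q^+\preceq C(\bar G+D^+I)$ and $\bar G\succeq e^{-ar^+}I/C$. The function $x^2/(x+D^+)$ is increasing for $x>0$, and $e^{-ar^+}\le D^+$. Consequently,

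$$d^+\cdot(Q^+)^{-1}d^+\ge\frac1C\,v\cdot\bar G(\bar G+D^+I)^{-1}\bar Gv\ge\frac{e^{-2ar^+}}{CD^+}\|v\|^2.$$

So $\|v\|^2\le CU^+(\zeta^+)^2\le CA\zeta_*^2\le1$ for $\zeta_*$ small. This proves (A2) at time $t+1$. □

## Appendix B. Proof of Proposition 5

Take any sequence of states satisfying (15) with $T\to\infty$. It suffices to prove the conclusion along a subsequence. Note that $R\asymp\log T$. All limits below are taken as $T\to\infty$.

**Step 1. Reduction to one dimension.** Let $y_0$ and $y_+$ be the points with $h_u=0$ and $h_u=a(u)$, and let $S=\{y\in Y:h_u(y)<a(u)\}$. The set $S$ lies in a hyperplane and $S\cup\{y_+\}$ does not, so $S$ spans a hyperplane. Let $f$ be the affine function that vanishes on $S$ and has $f(y_+)=1$, and let $g$ be its gradient. Since $b(u)<a(u)$, the set $S$ lies in no facet. Hence $f(y_-)=-\rho<0$ for some $y_-\in Y$.

Choose $\epsilon,\delta>0$ such that, on the region $\|\eta-Ru\|\le\epsilon R$, the heights $h_\eta$ are ordered as $h_u$ and have gaps of at least $\delta R$. On this region, with $p_+=p_\eta(y_+)$ and $G=G_\eta$,

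$$p_\eta(y_0)=1-O(e^{-\delta R}),\qquad f(\mu(\eta))=O(e^{-\delta R}),\qquad g\cdot Gg=p_+\big(1+O(e^{-\delta R})\big).$$

Let $G_0$ be the part of (7) coming from pairs within $S$. Then $G_0g=0$ and $\|G-G_0\|\le Cp_+$, so $\|Gg\|\le C\,g\cdot Gg$. Moreover, $G_0\succeq e^{\delta R}p_+I/C$ on $g^\perp$.

For $s=y-\mu(\eta)$, write

$$G^{-1}s=\frac{g\cdot s}{g\cdot Gg}\,g+v.$$

Then $\|Gv\|\le C$ and $Gg\cdot v=0$. The latter identity gives $\|v\|\le C\|v'\|$, where $v'$ is the projection of $v$ on $g^\perp$. Hence

$$e^{\delta R}p_+\|v\|^2\le C\,v\cdot G_0v\le C\,v\cdot Gv\le C\|v\|.$$

Put $z=\gamma_t/p_{Z_t}(y_+)$. We have shown that, within the region,

$$\Delta_t=zf(y_t)\,g+O(ze^{-\delta R}),\qquad \gamma_t\|G_{Z_t}^{-1}\|\ge z/C. \tag{A3}$$

A step changes $\log\big(p(y_+)/p(y_0)\big)$ by exactly $\Delta_t\cdot(y_+-y_0)$. Suppose that $z\le R$ and that the step starts and ends in the region. Then the observations $y_-$ and $y_+$ replace $z$ by $(1+o(1))\Phi(z)$ and $(1+o(1))\Psi(z)$ respectively, with a uniform $o(1)$, where

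$$\Phi(x)=xe^{\rho x},\qquad \Psi(x)=xe^{-x}.$$

By (A3), it is enough to reach $z/R\to\infty$ inside the region. Repeating $y_-$ may fail to do so, because $z$ could land at a value comparable with $R$ and the next step could leave the region. We therefore construct two continuations that cannot both fail.

**Step 2. Two interlaced orbits.** By (15), the initial value of $z$ is bounded above and away from zero. Pass to a subsequence along which it tends to $x_0>0$. A fixed finite word in $y_\pm$ moves $Z$ by $O(1)$. After it, $z$ tends to the corresponding composition of $\Phi$ and $\Psi$ evaluated at $x_0$.

The map $\Phi$ is an increasing bijection of $(0,\infty)$. The orbit $\mathcal O=\{\Phi^j(x_0):j\in\mathbb Z\}$ accumulates only at $0$ and $\infty$. We claim that some $x_i=\Psi^i(x_0)$, $i\ge1$, lies outside $\mathcal O$.

Otherwise, since $x_i$ decreases to $0$, there are integers $j_i\ge1$ with $\Phi^{j_i}(x_{i+1})=x_i$. The inequality $\Phi^j(x)\ge xe^{j\rho x}$ gives $j_i\le e^{x_0}/\rho$. So, for one fixed $j$, the entire function $\Phi^j\circ\Psi$ fixes a sequence tending to $0$. It must then be the identity. This is impossible, because $\Psi$ is bounded on $(0,\infty)$.

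Thus some $x_i$ lies strictly between two consecutive points of $\mathcal O$. Applying a high power of $\Phi$, we obtain two finite words whose limiting values satisfy $2\le x<x'<\Phi(x)$.

**Step 3. Separation.** After each of the two words, repeat $y_-$ as long as $z\le\epsilon'R$. Denote the successive values by $z_0,z_2,z_4,\dots$ in the first continuation and by $z_1,z_3,z_5,\dots$ in the second.

In each continuation the values are at least $1$ and grow at least geometrically. By (A3), the total displacement is at most $C\epsilon'R+O(1)$. For a small fixed $\epsilon'$, induction therefore keeps all states in the region, including the final ones. The number of steps is $O(\log R)$, and $z_{i+2}=(1+o(1))\Phi(z_i)$ whenever $z_i\le\epsilon'R$.

Let $I$ be the first index with $z_I>\epsilon'R$. For large $T$, we have $I\ge3$ and $z_{I+1}$ is defined. There is a fixed $\sigma>0$ such that $z_1/z_0$ and $z_2/z_1$ are at least $1+\sigma$. By induction, for $0\le i\le I-2$,

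$$\frac{z_{i+3}}{z_{i+2}}=(1+o(1))\,\frac{z_{i+1}}{z_i}\,e^{\rho(z_{i+1}-z_i)}\ge(1+\sigma)\,e^{\rho\sigma z_i/2}.$$

Since $\Phi(z_{I-2})\ge\epsilon'R/2$, we have $z_{I-2}\to\infty$. Taking $i=I-2$ gives $z_{I+1}/R\to\infty$. By (A3), the state with value $z_{I+1}$ satisfies (14) for large $T$. □

## References

1. Amari, S. Natural gradient works efficiently in learning. *Neural Comput.* **1998**, *10*, 251–276.
2. Martens, J. New insights and perspectives on the natural gradient method. *J. Mach. Learn. Res.* **2020**, *21*(146), 1–76.
3. Sánchez-López, B.; Cerquides, J. On the convergence of stochastic process convergence proofs. *Mathematics* **2021**, *9*, 1470.
4. Bottou, L. Online algorithms and stochastic approximations. In *Online Learning and Neural Networks*; Saad, D., Ed.; Cambridge University Press: Cambridge, UK, 1998.
5. Sunehag, P.; Trumpf, J.; Vishwanathan, S.V.N.; Schraudolph, N. Variable metric stochastic approximation theory. In Proceedings of AISTATS, 2009; pp. 560–566.
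6. Bonnabel, S. Stochastic gradient descent on Riemannian manifolds. *IEEE Trans. Autom. Control* **2013**, *58*, 2217–2229.
7. Sánchez-López, B.; Cerquides, J. Convergent stochastic almost natural gradient descent. In *Artificial Intelligence Research and Development*, 2019; Volume 319, pp. 54–63.
8. Sánchez-López, B.; Cerquides, J. Dual stochastic natural gradient descent and convergence of interior half-space gradient approximations. arXiv:2001.06744.
9. Raskutti, G.; Mukherjee, S. The information geometry of mirror descent. *IEEE Trans. Inf. Theory* **2015**, *61*, 1451–1457.
10. Datar, A.; Ay, N. Convergence properties of natural gradient descent for minimizing KL divergence. arXiv:2504.19259.
11. Wu, K.; Gardner, J.R. Understanding stochastic natural gradient variational inference. arXiv:2406.01870.
12. Guilmeau, T.; Hendrikx, H.; Forbes, F. Convergence of projected stochastic natural gradient variational inference for various step size and sample or batch size schedules. arXiv:2604.00683.
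13. Thomas, P.S. GeNGA: A generalization of natural gradient ascent with positive and negative convergence results. In Proceedings of ICML, 2014.
14. Rinaldo, A.; Fienberg, S.E.; Zhou, Y. On the geometry of discrete exponential families with application to exponential random graph models. *Electron. J. Stat.* **2009**, *3*, 446–484.
15. Lauritzen, S.L. *Graphical Models*; Oxford University Press: Oxford, UK, 1996.
16. Geiger, D.; Meek, C.; Sturmfels, B. On the toric algebra of graphical models. *Ann. Stat.* **2006**, *34*, 1463–1492.
17. Wainwright, M.J.; Jordan, M.I. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.* **2008**, *1*, 1–305.
18. Stewart, G.W. On scaled projections and pseudoinverses. *Linear Algebra Appl.* **1989**, *112*, 189–193.
19. Ben-Tal, A.; Teboulle, M. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* **1990**, *139*, 165–170.
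20. Chung, K.L. On a stochastic approximation method. *Ann. Math. Stat.* **1954**, *25*, 463–483.
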